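# Minimax Limits of Multi-Pass Covariate Screening in Causal Effect Estimation with Multivariate Treatments and Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The double screening method of Chen and Zhou (2023) scans the covariates once against the treatments and once against the outcome. Its guarantees require every confounder to be visible to these scans. This paper determines what scanning can achieve without that requirement.

The treatments and covariates are Gaussian, and the outcome is sub-Gaussian with an arbitrary regression function involving at most $s$ covariates. The joint covariance has spectrum in $[1-\rho,1+\rho]$, and the target is the average derivative effect. A procedure reads the $p$ covariates $r$ times in a fixed order, stores $o(p)$ columns and bits, and may consult the outcome in the last $u$ passes.

For fixed $r$ and $u$, the minimax standardized error converges to exactly $1/\sinh\{(r+u+2)\omega\}$, where $\cosh\omega=1/\rho$. This holds when $2(r+u+1)\le s=o(n/\log p)$ and the number of storable columns is of larger order than $s$. Under further growth conditions, including superpolynomial $p$ and memory at most $p^{1-c}$, we also find the exact minimax exponent for logarithmically many passes. The lower bounds allow arbitrary screening statistics and already hold in linear models. The upper bounds need neither a minimum signal nor sparse instruments.

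**Keywords**: causal effect; Chebyshev polynomials; covariate screening; minimax lower bound; multivariate continuous treatments

## 1 Introduction

An observational estimate of a causal effect is biased when a confounder is left out. With ultra-high dimensional covariates, most variables are discarded by screening before the effect is estimated, and a confounder lost at that stage cannot be recovered later.

Chen and Zhou (2023) proposed the double screening prior adaptive lasso (DSPAL) for multivariate continuous treatments. It consists of:

1. a pass that ranks the covariates by canonical correlation with the treatments and does not use the outcome;
2. a pass that ranks them by the generalised covariance measure with the outcome (Shah and Peters, 2020), given the treatments and the survivors of the first pass;
3. penalized selection and balancing on the retained covariates.

Their theory assumes that the target covariates have large enough screening statistics, as does that of Tang et al. (2023) for a binary treatment. With correlated covariates this can fail even when all regression coefficients are large. We ask how much can then be gained from better statistics, more passes, or earlier use of the outcome. The last question also arises whenever an analysis is designed without outcome data (Rubin, 2008).

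Earlier work treats related questions. For unrestricted procedures, the optimal rate for one coefficient of a sparse linear model is $n^{-1/2}+s\log p/n$ (Cai and Guo, 2017). For iterated screening (Fan and Lv, 2008), Zhang, Jiang and Lan (2018) proved sure screening after polynomially many rounds, under a minimum coefficient condition. For optimization with condition number $\kappa$ and data partitioned by features, Chen, Luo and Zhang (2016) proved that order $\sqrt\kappa\log(1/\epsilon)$ rounds are needed by algorithms obeying a span restriction. For positive definite linear systems, Dereziński, Epperly and Meyer (2026) proved a bound of that order for all randomized matrix–vector algorithms. For streams of observations, rather than of covariates, memory lower bounds were given by Steinhardt and Duchi (2015) and Dagan and Shamir (2018). To our knowledge, the minimax causal error of screening has not been determined.

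This paper determines it for Gaussian designs with bounded spectrum and sparse outcome regressions, among memory-limited procedures that read the covariates in a fixed order. Theorem 1 gives the exact limiting risk for a fixed number of passes. A pass that uses the outcome is worth exactly two that do not, and no procedure with the architecture of DSPAL is uniformly consistent. Theorem 2 gives the exact exponent for logarithmically many passes in superpolynomial dimension. There the exchange between the two kinds of passes eventually stops, and a certain number must use the outcome. The upper bounds do not rest on recovering the confounders.

Several ingredients are borrowed. Chain examples and Chebyshev iterations go back to Nemirovski and Yudin (1983). The use of moments to approximate bilinear forms is described by Golub and Meurant (2010), and Jin et al. (2023) used cycles to match spectral moments. Our Lemma 1 follows the idea of pointer chasing bounds (Nisan and Wigderson, 1993; Guruswami and Onak, 2016). Keeping extra variables to control thresholding error appears in Jain, Tewari and Kar (2014). The final correction in Section 3.3 is the usual debiasing step (Zhang and Zhang, 2014).

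Section 2 sets out the model, and Section 3 constructs the procedures. Section 4 states the theorems, Section 5 evaluates the limit numerically, and Section 6 concludes. The proofs are in the Appendix.

## 2 Notation and Assumptions

We observe $n$ independent copies of a centered vector $(T,X,Y)$, with treatments $T\in\mathbb R^q$ and covariates $X\in\mathbb R^p$. Bold letters denote data columns. Put $Z=(T',X')'$, and let $Y(t)$ be the potential outcome. The constants $q\ge1$, $\rho\in(0,1)$ and $c_Y\ge3$ are fixed and known, and the sparsity bound $s$ is known.

**Assumption 1 (Ignorability).** There is no interference, $Y=Y(T)$, and the process $Y(\cdot)$ is independent of $T$ given $X$.

**Assumption 2 (Gaussian design).** $Z$ is Gaussian. Thus $T=B'X+\varepsilon$, where $\varepsilon\sim N_q(0,\Sigma)$ is independent of $X$. The matrix $B$ need not be sparse.

**Assumption 3 (Sparse outcome regression).** $\mathbb E\{Y(t)\mid X\}=m(t,X_S)$ for an unknown measurable $m$ and an unknown set $S$ with $|S|\le s$. Also, $\mathbb E\exp(Y^2/c_Y^2)\le2$.

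**Assumption 4 (Bounded spectrum).** The eigenvalues of the covariance matrix $\Gamma$ of $(Z,Y)$ lie in $[1-\rho,1+\rho]$.

Let $\mathcal P$ be the class of these laws. Let $\mathcal P_0\subset\mathcal P$ consist of the linear models in which $(Z,Y)$ is jointly Gaussian with unit variances, and all but at most $s$ covariates are independent noise. Define
$$
\kappa=\frac{1+\rho}{1-\rho},\qquad \omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that}\quad\cosh\omega=\frac1\rho .
$$

The target is the average derivative effect
$$
\theta=\nabla_t\,\mathbb E\{Y(T+t)\}\big|_{t=0}.
$$
In a linear outcome model, this is the vector of treatment coefficients.

Put $A=\operatorname{Cov}(Z)$, $\gamma=\mathbb E(ZY)$, $\alpha=A^{-1}\gamma$ and $E=(I_q,0)'$. Viewing $m$ as a function of $Z$, a Gaussian change of measure gives
$$
\mathbb E\,m(Z+z)=\mathbb E\{Y\exp(z'A^{-1}Z-z'A^{-1}z/2)\}.
$$
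The gradient at $z=0$ is $\alpha$, which is Stein's identity. Hence $\theta=E'\alpha$, and $\alpha$ is supported on the treatments and $S$. Assumption 4 gives $\|\alpha\|\le\sqrt\kappa$.

With $\sigma^2=\mathbb E(Y-\alpha'Z)^2$, the standardized error is
$$
L(\hat\theta)=\|\Sigma^{1/2}(\hat\theta-\theta)\|/\sigma .
$$
It lies within a factor $\sqrt\kappa$ of $\|\hat\theta-\theta\|$.

**Definition.** Let $r\ge1$, $0\le u\le r$, $1\le K\le p$ and $M\ge0$. An *$(r,u,K,M)$-procedure* reads $\mathbf X_1,\dots,\mathbf X_p$ in this order, $r$ times.

- Between reads it stores at most $K$ columns exactly, with their indices, and $M$ further bits.
- At each read it chooses the new bits, and which of the stored and current columns to keep. The choice is any measurable function of the step number, the memory, the current column, $\mathbf T$ and a random seed. In the last $u$ passes it may also depend on $\mathbf Y$.
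- The output is any measurable function of the final memory, $\mathbf T$, $\mathbf Y$ and the seed.

The definition covers every method that repeatedly ranks covariates by a statistic computed from the candidate and the earlier survivors. DSPAL has $(r,u)=(2,1)$ and retains order $n/\log n$ columns. For a class $\mathcal Q$, write
$$
R_n(\mathcal Q)=\inf_{\hat\theta}\sup_{P\in\mathcal Q}\mathbb E_PL(\hat\theta),
$$
where the infimum is over all $(r,u,K,M)$-procedures.

For a matrix $g$ whose rows are indexed by the coordinates of $Z$, $\|g\|$ is the Frobenius norm and $\|g\|_\infty$ is the largest Euclidean norm of a row. The matrix $g_F$ is $g$ with the rows outside $F$ set to zero. The principal submatrix $A_F$ acts on matrices supported on $F$. The Chebyshev polynomials of the first and second kind are $\mathsf T_j$ and $\mathsf U_j$.

## 3 Tapered Screening for Multivariate Continuous Treatments

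Split the sample into $r$ folds of size $\lfloor n/(2r)\rfloor$ and a final fold containing the rest. Each pass uses its own fold. Within a pass, $H$ and $\hat\gamma$ are that fold's averages of $ZZ'$ and $ZY$. For the final fold they are written $H_*$ and $\hat\gamma_*$. Both estimators below are finally projected onto the Euclidean ball of radius $\sqrt\kappa(2+1/\sinh\omega)$.

### 3.1 Tapered screening

Each pass keeps far more covariates than all later passes together. Its truncation error is then negligible on the set that is finally retained.

**Algorithm 1.** The inputs are:

- integers $h\ge1$ and $D\ge2$, and a base size $k\ge1$;
- a set $U_0$ consisting of the treatments and some retained covariates;
- a matrix $v_0$ supported on $U_0$;
- matrices $f_1,\dots,f_h$, each row of which can be computed when the corresponding variable is available.

For $t=1,\dots,h$, make one pass as follows.

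1. Compute the rows of $g_t=Hv_{t-1}+f_t$.
2. Form $U_t$ by adding to $U_{t-1}$ the $kD^{h+1-t}$ covariates outside it whose rows have the largest norms. Break ties by index.
3. Set $v_t=(g_t)_{U_t}$.

Row $j$ of $Hv_{t-1}$ needs only $\mathbf X_j$, $\mathbf T$ and retained columns. The algorithm adds at most $2kD^h$ columns. It needs no extra bits: all earlier winners are kept, so rerunning the earlier passes on the retained columns reproduces every $U_t$ and $v_t$.

### 3.2 Estimation with a fixed number of passes

Run Algorithm 1 with $h=r$, $k=s$, $U_0$ equal to the treatments, and $v_0=(E,0)$, which has $q+1$ columns. If $u\ge1$, take $f_{r-u+1}=(0,\hat\gamma)$. All other $f_t$ are zero. Write $v_t^{(1)}$ for the first $q$ columns of $v_t$ and $v_t^{(2)}$ for the last. Define
$$
\hat\mu_i=v_i^{(1)\prime}\hat\gamma_*\quad(0\le i\le r),\qquad
\hat\mu_{r+j}=v_r^{(1)\prime}H_*v^{(2)}_{r-u+j}\quad(1\le j\le u).
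$$
Put $\ell=r+u+2$, and define the polynomial $G(x)=\sum_{i=0}^{r+u}G_ix^i$ by
$$
1-xG(x)=\frac{\mathsf U_{\ell-1}\{(1-x)/\rho\}}{\mathsf U_{\ell-1}(1/\rho)}. \tag{1}
$$
The estimator is $\hat\theta=\sum_{i=0}^{r+u}G_i\hat\mu_i$.

### 3.3 Estimation with a growing number of passes

Fix $\omega'\in(0,\omega)$. Choose a constant $h$ such that
$$
\frac{6e^{-h\omega}}{1-\rho}\le\varphi:=e^{-(h+1)\omega'}\le\frac12,
$$
and then a sufficiently large constant $D$. Define $Q(x)=\sum_{t=1}^hQ_tx^{t-1}$ by
$$
1-xQ(x)=\mathsf T_h\{(1-x)/\rho\}/\cosh(h\omega).
$$
Let $\Psi(f)=\sum_tQ_tv_t$, where Algorithm 1 is run with $v_0=0$, $f_1=f$ and all other $f_t=0$.

Two recursions share the same passes. Each keeps its own growing index set, which starts at the treatments and serves as $U_0$ in its next call.

*Outcome recursion.* Use base size $s$ and the last $u$ passes. Start from $\hat\alpha=0$, and repeat the following update $\lfloor u/h\rfloor$ times:
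$$
\hat\alpha\leftarrow\hat\alpha+\Psi(\hat\gamma-H\hat\alpha).
$$

*Treatment recursion.* Use base size $k=\lfloor n/(\log p\,\log^3n)\rfloor$. Start from $v=0$ and $f=E$, and repeat the following steps $\lfloor r/(h+1)\rfloor$ times.

1. Compute $\Psi(f)$.
2. In one more pass, compute $g=f-H\Psi(f)$. Enlarge $U_h$ to $F$ by adding the $k$ covariates outside it with the largest rows of $g$.
3. Set $v\leftarrow v+\Psi(f)$ and $f\leftarrow g_F$.

The estimator is
$$
\hat\theta=E'\hat\alpha+v'(\hat\gamma_*-H_*\hat\alpha). \tag{2}
$$

## 4 Large Sample Properties

The quantities $p,s,K,M$ may depend on $n$. The first result uses two conditions.

(A1) $r$ and $u$ are fixed, $s\ge2(r+u+1)$, and $K+M=o(p)$.

(A2) $s\log p=o(n)$ and $s=o(K)$.

**Theorem 1.**

(i) Under (A1),
$$
\liminf_{n\to\infty}R_n(\mathcal P_0)\ge\frac1{\sinh\{(r+u+2)\omega\}}.
$$

(ii) Under (A1) and (A2), the procedure of Section 3.2, with $D\to\infty$ slowly enough, attains this bound uniformly over $\mathcal P$. Consequently,
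$$
\lim_{n\to\infty}R_n(\mathcal P_0)=\lim_{n\to\infty}R_n(\mathcal P)=\frac1{\sinh\{(r+u+2)\omega\}}.
$$

The limit does not depend on the number of treatments. It is the same for linear and nonparametric outcomes, and for sparse and dense instruments. For the architecture of DSPAL it equals $1/\sinh(5\omega)$. No change of screening statistic, penalty or balancing weights can lower it.

The second result allows the number of passes to grow.

(A3) $\log p/\log n\to\infty$, $s/\log n\to\infty$, and $s\log p=n^{1-2\eta+o(1)}$ for some $\eta\in(0,1/2]$.

(A4) $K\ge n/\log n$ and $K+M\le p^{1-c_0}$ for a constant $c_0\in(0,1)$.

(A5) $\omega r/\log n\to a$ and $\omega u/\log n\to b$, where $0\le b\le a<\infty$.

**Theorem 2.** Under (A3)–(A5), both $R_n(\mathcal P_0)$ and $R_n(\mathcal P)$ equal
$$
n^{-\min\{1/2,\ a+b,\ \eta+b,\ 2\eta\}+o(1)}.
$$
If $\min\{a+b,\eta+b,2\eta\}>1/2$, both are of exact order $n^{-1/2}$.

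The terms $1/2$ and $2\eta$ correspond to the known unrestricted rate. The terms $a+b$ and $\eta+b$ are the cost of screening. The exponent $1/2$ is reached if and only if
$$
\eta\ge\tfrac14,\qquad a+b\ge\tfrac12,\qquad b\ge\tfrac12-\eta.
$$
If $\eta\ge1/4$ and every pass uses the outcome, the threshold is therefore $\log n/(4\omega)$ passes, or about $\sqrt\kappa\log n/8$ for large $\kappa$. If no pass uses the outcome, the exponent is $\min(a,\eta)$, so raising $a$ beyond $\eta$ gains nothing.

## 5 Numerical Illustration

Table 1 evaluates the formula in Theorem 1. No simulation is involved.

**Table 1.** Limiting minimax standardized error.

| $(r,u)$ | $\kappa=9$ | $\kappa=25$ | $\kappa=100$ |
|---|---|---|---|
| $(1,0)$ | 0.254 | 0.650 | 1.565 |
| $(1,1)$ or $(2,0)$ | 0.125 | 0.411 | 1.121 |
| $(2,1)$, as in DSPAL | 0.063 | 0.268 | 0.847 |
| $(2,2)$ | 0.031 | 0.177 | 0.659 |
| $(4,4)$ | 0.002 | 0.035 | 0.274 |

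For $(r,u)=(2,1)$, the least favorable models place one treatment, the outcome and eight confounders on a cycle of length ten. When $\kappa=100$, every correlation is below $1/2$ in absolute value, and the causal effect is $+0.646$ or $-0.646$. By the proof of Theorem 1, no such procedure with $K+M=o(p)$ can determine the sign with worst-case error probability asymptotically below $1/2$.

Most of these confounders are marginally uncorrelated with the treatments. The example therefore lies outside the screening assumptions of Chen and Zhou (2023). It shows that those assumptions cannot be replaced by bounded eigenvalues together with coefficients bounded away from zero.

## 6 Conclusion and Discussion

In the Gaussian model studied here, a fixed number of screening passes leaves a worst-case error that does not vanish and can be computed exactly. In the regime of Theorem 2, logarithmically many passes recover the unrestricted exponent, provided enough of them use the outcome.

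Three restrictions remain. First, the lower bounds use a fixed reading order. This is immaterial for ranking methods, but it excludes procedures that reshuffle the columns and also update their scores within a pass. Second, the estimators use $\rho$ and $s$. Third, for nonlinear outcomes the upper bounds concern the average derivative and not the whole causal effect function.

## Appendix

Constants $c,C>0$ may depend on the fixed parameters, but not on $n$ or on the law in $\mathcal P$. We repeatedly use the two-point inequality. Suppose two mixtures have constant values of $\theta_1$ that differ by $2\Delta$, and the two laws of the output are within $\epsilon$ in total variation. Then the average of $\mathbb E|\hat\theta_1-\theta_1|$ is at least $\Delta(1-\epsilon)$.

### Proof of Theorem 1

We need three lemmas. The first concerns the following construction.

Take a Gaussian law with unit variances for $T$, $Y$ and $J\le p$ *planted* covariates $V_1,\dots,V_J$. Give them integers
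$$
r+1\ge d_1\ge\dots\ge d_J\ge1.
$$
Divide the first $JN$ columns into consecutive blocks of size $N=\lfloor p/J\rfloor$. Put $\mathbf V_j$ at an independent uniform position in block $j$, and fill all other columns with independent standard Gaussian noise.

Let $\mathcal G_j$ consist of:

- $\mathbf T$;
- the columns $\mathbf V_i$ with $d_i\le d_j-2$;
- $\mathbf Y$, if $d_j-1>r-u$.

Let $\chi_j$ be one plus the chi-square divergence of the joint law of $(\mathbf V_j,\mathcal G_j)$ from the product of its marginals. Thus $\chi_j=1$ under independence. Put $\Lambda=M+K\log(ep/K)$.

**Lemma 1.** Consider two such constructions with the same $d_j$ and the same joint law of $(T,Y,(V_j)_{d_j\le r})$. Suppose that in both, $\chi_j\le\chi$ whenever $d_j\ge2$. Then the two output laws of any $(r,u,K,M)$-procedure are within
$$
4J\sqrt\chi\,(rJ\Lambda/p)^{1/4}
$$
in total variation.

*Proof.* **Step 1: reduction to finite alphabets.** Condition on the seed and on the columns outside all blocks, and fix an event for the output. Call the bits together with the set of stored indices the *label* of the memory. There are at most $2^M(ep/K)^K\le e^\Lambda$ labels.

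The procedure and the event are now described by finitely many finite-valued measurable functions. Each can be replaced by a function of finely rounded versions of the same arguments. Under both constructions, this changes the execution with arbitrarily small probability. Rounding does not increase $\chi_j$, by Jensen's inequality. We may thus assume that columns take values in a finite alphabet. Let $\phi$ be the law of a noise column, which is also the marginal law of each planted column.

**Step 2: transcripts.** At the end of each visit to a block, record a *message*. It consists of the label and the values of the stored columns that belong to that block. The sequence $\pi$ of messages, together with $w=(\mathbf T,\mathbf Y)$, determines the memory at the start of every visit. It also determines the output.

Call the visits to block $j$ in passes $t<d_j$ *early*. Given $(\pi,w)$, let $\mathcal C_j$ be the set of contents of block $j$ that reproduce all its messages. Let $\mathcal C_j^0\supseteq\mathcal C_j$ be the set that reproduce its early messages. The transcript is $\pi$ exactly when the content of each block $j$ lies in $\mathcal C_j$.

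Write $\Phi=\phi^{\otimes N}$, and let $\Phi_x$ be the law of a block whose planted column equals $x$. For either construction, the joint law of $w$, the planted values $x=(x_j)$ and the transcript is
$$
P(w,x,\pi)=P(w,x)\prod_j\Phi_{x_j}(\mathcal C_j).
$$

**Step 3: a delayed execution.** Draw $(w,x)$ as before. In its early visits, let block $j$ use an independent dummy content with law $\Phi$. Just before its visit in pass $d_j$, if there is one, redraw its content from $\Phi_{x_j}(\cdot\mid\mathcal C_j^0)$. If the conditioning event has probability zero, keep the dummy.

Call the resulting law $\tilde P$. It never uses a planted column with $d_j=r+1$. Hence the law of $(w,\pi)$ under $\tilde P$ is the same for the two constructions.

On the support of $\tilde P$,
$$
P=\tilde P\prod_j\lambda_j(x_j),\qquad \lambda_j(x)=\frac{\Phi_x(\mathcal C_j^0)}{\Phi(\mathcal C_j^0)}.
$$
Therefore
$$
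\mathrm{TV}(P,\tilde P)=\tilde{\mathbb E}\Big(1-\prod_j\lambda_j(x_j)\Big)_+\le\sum_j\tilde{\mathbb E}\{1-\lambda_j(x_j)\}_+. \tag{3}
$$
Terms with $d_j=1$ vanish.

**Step 4: one block.** Fix $j$ with $d_j\ge2$, and let $\xi=(\xi_1,\dots,\xi_N)$ be its dummy. Its last early visit is in pass $d_j-1$. By the ordering of the blocks, only blocks with $d_i\le d_j-2$ have been redrawn by then.

Thus $\mathcal C_j^0$ is a function of $\xi$ and $\mathcal R$, where $\mathcal R$ consists of $\mathcal G_j$, the other dummies and the random numbers used for redrawing. The dummy $\xi$ is independent of $\mathcal R$. The law of $x_j$ given $(\xi,\mathcal R)$ is its law given $\mathcal G_j$. By Cauchy–Schwarz, and because $(1-\lambda_j)_+\le1$,
$$
\tilde{\mathbb E}\{1-\lambda_j(x_j)\}_+\le\Big[\chi\ \tilde{\mathbb E}\sum_x\phi(x)\{1-\lambda_j(x)\}_+\Big]^{1/2}. \tag{4}
$$
Since $\phi(x)\lambda_j(x)=N^{-1}\sum_i\Phi(\xi_i=x\mid\mathcal C_j^0)$, the sum in (4) is at most
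$$
\frac1N\sum_{i=1}^N\mathrm{TV}\{\Phi(\xi_i\in\cdot\mid\mathcal C_j^0),\phi\}. \tag{5}
$$

Fix $\mathcal R$. Let $l(\xi)$ be the sequence of labels in the early messages of block $j$, and let $I(l)$ be the set of positions in this block that they list. There are at most $e^{r\Lambda}$ sequences, and $|I(l)|\le rK$. The set $\mathcal C_j^0$ is specified exactly by $l$ and by the values $y=\xi_{I(l)}$. Put
$$
\beta(l,y)=\Phi\{l(\xi)=l\mid\xi_{I(l)}=y\}.
$$
Given $\mathcal C_j^0$, the coordinates outside $I(l)$ have Kullback–Leibler divergence $\log\{1/\beta(l,y)\}$ from their original product law. Also,
$$
\mathbb E\frac1{\beta(l,y)}\le\sum_l\sum_y\Phi(\xi_{I(l)}=y)\le e^{r\Lambda}.
$$
By Jensen's inequality, the expected divergence is at most $r\Lambda$.

Divergence from a product law is at least the sum of the marginal divergences. Pinsker's inequality therefore bounds the expectation of (5) by
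$$
\min\Big\{1,\ \frac{rK}N+\sqrt{\frac{r\Lambda}{2N}}\Big\}\le2\sqrt{\frac{r\Lambda}N},
$$
where we used $K\le\Lambda$. Insert this in (4) and (3), add the bounds for the two constructions, and use $N\ge p/(2J)$. ∎

For the upper bounds we use Bernstein's inequality (Vershynin, 2018, Section 2.8). An average of $n_0$ independent variables with sub-exponential norm at most $b_0$ deviates from its mean by more than $Cb_0\sqrt{x/n_0}$ with probability at most $2e^{-x}$, for $x\le n_0$.

Every matrix $v$ that our procedures multiply by $H$ or $H_*$ depends only on earlier folds. Take $x=3\log p$ and a union bound. Outside an event of probability at most $Cr/p^2$, all these products and all folds satisfy
$$
\|(H-A)v\|_\infty\le\zeta\|v\|,\qquad\|\hat\gamma-\gamma\|_\infty\le\zeta,\qquad\zeta=C\sqrt{r\log p/n}. \tag{6}
$$

**Lemma 2.** Run Algorithm 1, and assume (6). Let $F\supseteq U_h$ satisfy $|F\setminus U_h|\le k$ and
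$$
\delta:=\sqrt{2/D}+\zeta\sqrt{|F|}\le1.
$$
Define $w_0=v_0$, $w_t=A_Fw_{t-1}+(f_t)_F$ and $\mu=\|v_0\|+\sum_t\|(f_t)_F\|$. Then, for $0\le t\le h$,
$$
\|v_t\|\le3^t\mu,\qquad\|v_t-w_t\|\le t3^t\delta\mu.
$$

*Proof.* By (6),
$$
\|(g_t)_F-A_Fv_{t-1}-(f_t)_F\|\le\zeta\sqrt{|F|}\,\|v_{t-1}\|.
$$
The operator norm of $A_F$ is at most 2. Hence $\|v_t\|\le3\|v_{t-1}\|+\|(f_t)_F\|$, which proves the first claim.

Next, $|F\setminus U_t|\le k(1+D+\dots+D^{h-t})\le2kD^{h-t}$. Every row of $g_t$ in this set has norm no larger than each of the $kD^{h+1-t}$ newly selected rows. Therefore
$$
\|(g_t)_F-v_t\|\le\sqrt{2/D}\,\|v_t\|.
$$
It follows that $\|v_t-w_t\|\le2\|v_{t-1}-w_{t-1}\|+3^t\delta\mu$. Induction finishes the proof. ∎

**Lemma 3.** Let $\Gamma=\begin{pmatrix}A&\gamma\\\gamma'&y\end{pmatrix}$ be any symmetric matrix with spectrum in $[1-\rho,1+\rho]$, where $y$ is a scalar. For $G$ in (1), the vector $z=\{A^{-1}-G(A)\}\gamma$ satisfies
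$$
z'Az\le\frac{y-\gamma'A^{-1}\gamma}{\sinh^2(\ell\omega)}.
$$

*Proof.* Put $\rho_\pm=1\pm\rho$. By continuity, we may assume that the spectrum lies in $(\rho_-,\rho_+)$. The Schur complements of $\Gamma-\rho_-I$ and $\rho_+I-\Gamma$ give
$$
\gamma'(A-\rho_-I)^{-1}\gamma\le y-\rho_-,\qquad\gamma'(\rho_+I-A)^{-1}\gamma\le\rho_+-y. \tag{7}
$$
Recall that $\mathsf U_{\ell-1}(\cos\psi)=\sin(\ell\psi)/\sin\psi$ and $\mathsf U_{\ell-1}(1/\rho)=\sinh(\ell\omega)/\sinh\omega$. Also, $\rho^2\sinh^2\omega=\rho_-\rho_+$. For $\rho_-<x<\rho_+$, these identities yield
$$
\begin{aligned}
\sinh^2(\ell\omega)\frac{\{1-xG(x)\}^2}{x}
&\le\frac{\rho_-\rho_+}{x(x-\rho_-)(\rho_+-x)}\\
&=-\frac1x+\frac{\rho_+}{2\rho(x-\rho_-)}+\frac{\rho_-}{2\rho(\rho_+-x)}.
\end{aligned}
$$
Apply this to $A$, take the quadratic form at $\gamma$, and use (7). The claim follows because
$$
\rho_+(y-\rho_-)+\rho_-(\rho_+-y)=2\rho y.\qquad∎
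$$

**Proof of Theorem 1(i).** Place variables on a cycle of length $2\ell$, with $T_1$ and $Y$ opposite each other. The other $J=2(r+u+1)$ vertices are the planted covariates. All variances are one, neighbors have covariance $-\rho/2$, and all other covariances are zero. The remaining treatments are independent noise. The eigenvalues on the cycle are $1-\rho\cos(\pi j/\ell)$, so this law lies in $\mathcal P_0$.

Give a vertex at distance $i$ from $T_1$ the coefficient $\cosh(i\omega)/\cosh(\ell\omega)$. Since $\rho\cosh\omega=1$, the resulting linear combination is uncorrelated with every variable except $Y$. Its coefficient on $Y$ is one, so it is the residual of $Y$ on $Z$. Thus
$$
\theta_1=-1/\cosh(\ell\omega).
$$
Similarly, the coefficients $\sinh\{(\ell-i)\omega\}/\sinh(\ell\omega)$ give the residual of $T_1$ on $X$. Every planted covariate therefore enters both regressions and is a confounder.

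By symmetry, $\Sigma_{11}=\operatorname{Var}(Y\mid X)=\theta_1^2\Sigma_{11}+\sigma^2$. As $\Sigma$ is diagonal,
$$
L(\hat\theta)\ge\frac{|\hat\theta_1-\theta_1|}{\sqrt{1-\theta_1^2}}=\coth(\ell\omega)\,|\hat\theta_1-\theta_1|.
$$

For the second law, reverse the signs of all cycle variables at distance greater than $r+1$ from $T_1$. These include $Y$. The change reverses $\theta_1$ and preserves the spectrum, $\Sigma$ and $\sigma$.

Assign $d=\min(i,2r+2-i)$ to a covariate at distance $i$ from $T_1$. The neighbors of $T_1$ have $d=1$, the neighbors of $Y$ have $d=r-u+1$, and adjacent covariates have values differing by one. Hence, when $d_j\ge2$, the set $\mathcal G_j$ contains no neighbor of $V_j$, and $\chi_j=1$.

Only the two covariates at distance $r+1$ have $d=r+1$. Deleting them leaves two independent centered Gaussian arcs, and the sign change negates one whole arc. The joint law of the remaining variables is therefore unchanged. Lemma 1 and the two-point inequality give
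$$
R_n(\mathcal P_0)\ge\frac{1-4J(rJ\Lambda/p)^{1/4}}{\sinh(\ell\omega)} \tag{8}
$$
whenever $J\le\min(s,p)$. Under (A1), $\Lambda/p\to0$. ∎

**Proof of Theorem 1(ii).** By (A2), choose $D\to\infty$ with $2sD^r\le K$ and $sD^r\log p=o(n)$. Work on the event (6), and take $F=U_r\cup S$. In Lemma 2, $\delta\to0$ and $\mu$ is bounded. Uniformly over $\mathcal P$,
$$
\|v_i^{(1)}-A_F^iE\|=o(1),\qquad\|v^{(2)}_{r-u+j}-A_F^{j-1}\gamma_F\|=o(1).
$$
Applying (6) to the final fold gives $\hat\mu_i=E'A_F^i\gamma_F+o(1)$ for $0\le i\le r+u$. Before projection, therefore,
$$
\hat\theta=E'G(A_F)\gamma_F+o(1).
$$

The vector $\alpha$ is supported on $F$. Hence
$$
\theta=E'A_F^{-1}\gamma_F,\qquad\sigma^2=\operatorname{Var}(Y)-\gamma_F'A_F^{-1}\gamma_F.
$$
For every fixed $z$ supported on $F$,
$$
\|\Sigma^{1/2}E'z\|^2=\operatorname{Var}(z'Z\mid X)\le z'A_Fz.
$$
Apply Lemma 3 to the principal submatrix of $\Gamma$ on $F$ and $Y$. This gives $L(\hat\theta)\le1/\sinh(\ell\omega)+o(1)$. For large $n$, the projection is then inactive. Off the event (6), which fails with probability $o(1)$, the projection keeps the loss bounded. ∎

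### Proof of Theorem 2

Put $\tau=\sqrt{s\log p/n}=n^{-\eta+o(1)}$. The assumptions imply $r=O(\log n)$, $s=p^{o(1)}$ and $\Lambda\le p^{1-c_0+o(1)}$. Throughout, $n$ is large.

**Lower bound.** We prove four bounds on $R_n(\mathcal P_0)$.

*(a) The term $e^{-\omega(r+u)}$.* By (A3), $2(r+u+1)\le s$. Inequality (8) gives $R_n(\mathcal P_0)\ge ce^{-\omega(r+u)}$.

*(b) The term $\tau e^{-\omega u}$.* Let $s_0=\lfloor s/2\rfloor$ and $\nu^2=c_0s_0\log p/(8n)$, so that $0<\nu\le\rho/2$. Take $s_0$ independent standard Gaussian covariates, called *weak*, and let $\bar V$ be their sum divided by $\sqrt{s_0}$. With $u$ further covariates, form the path
$$
T_1,\ \bar V,\ W_1,\ \dots,\ W_u,\ Y.
$$
All variances are one. The first pair has covariance $-\nu$, the other neighboring pairs have covariance $-\rho/2$, and the remaining pairs are uncorrelated. The other treatments, and the contrasts among the weak covariates, are independent of the path. Gershgorin's theorem verifies Assumption 4. Also $s_0+u\le s$, so the law lies in $\mathcal P_0$.

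Index the path by $0,\dots,u+2$. The coefficients
$$
y_0=\nu,\qquad y_i=\frac{\sinh(i\omega)-2\nu^2\cosh\omega\,\sinh\{(i-1)\omega\}}{\sinh\omega}\quad(i\ge1)
$$
define a combination uncorrelated with every variable except $Y$. Since $2\nu^2\cosh\omega<1$, we have $0<y_{u+2}\le e^{(u+2)\omega}/\sinh\omega$. Thus
$$
|\theta_1|=\nu/y_{u+2}\ge c\tau e^{-\omega u}.
$$
For the second law, replace $T_1$ by $-T_1$. This reverses $\theta_1$ and preserves the law of $(T,Y,W_1,\dots,W_u)$.

Assign $d=r+1$ to every weak covariate and $d=r+1-i$ to $W_i$. Each $W_i$ is independent of its set $\mathcal G$. A weak covariate and $T_1$ are jointly independent of the other variables in that covariate's set $\mathcal G$, and their squared correlation is $\nu^2/s_0$. For a Gaussian pair with correlation $\varrho$, one plus the chi-square divergence from independence is $(1-\varrho^2)^{-1}$. We may therefore take
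$$
\chi=(1-\nu^2/s_0)^{-n}\le\exp(2n\nu^2/s_0)=p^{c_0/4}.
$$
Lemma 1 bounds the distance between the output laws by $p^{-c_0/8+o(1)}$. Hence $R_n(\mathcal P_0)\ge c\tau e^{-\omega u}$.

*(c) The term $\tau^2$.* This is the mixture argument of Cai and Guo (2017), adapted to our class. The null law has $\Gamma=I$ and $\theta=0$. For the alternative, let $\xi$ be uniform among vectors with $s$ entries equal to $s^{-1/2}$ and all others zero. Put $\nu=\tau/2$, and change only
$$
\operatorname{Cov}(X,T_1)=\operatorname{Cov}(X,Y)=\nu\xi/\sqrt2.
$$
The eigenvalues are $1$ and $1\pm\nu$, and $\theta_1=-\nu^2/(2-\nu^2)$.

By Gaussian integration, the likelihood ratios for $\xi$ and an independent copy $\tilde\xi$ have null inner product $(1-\nu^2\xi'\tilde\xi)^{-n}$. Let $O=s\xi'\tilde\xi$ be the size of the intersection of their supports. It is hypergeometric, so its moment generating function is at most that of the corresponding binomial variable. One plus the chi-square divergence of the mixture is then at most
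$$
\mathbb E\exp(2n\nu^2O/s)=\mathbb E\,p^{O/2}\le(1+sp^{-1/2})^s\to1.
$$
Thus $R_n(\mathcal P_0)\ge c\tau^2$.

*(d) The term $n^{-1/2}$.* Compare $\Gamma=I$ with the law in which only $\operatorname{Cov}(T_1,Y)$ is changed, to $1/(2\sqrt n)$. The Kullback–Leibler divergence of the latter sample from the former is at most $1/4$. Pinsker's inequality gives $R_n(\mathcal P_0)\ge cn^{-1/2}$.

The bounds (a)–(d) have exponents $a+b$, $\eta+b$, $2\eta$ and $1/2$, respectively.

**Upper bound.** Use the procedure of Section 3.3. It retains at most $Cr(k+s)=o(n/\log n)$ columns. Condition on the first $r$ folds, and suppose that they satisfy (6).

Every set $F$ below has size at most $Cr(k+s)$, so $\zeta\sqrt{|F|}\to0$. On $[1-\rho,1+\rho]$ we have $|1-xQ(x)|\le2e^{-h\omega}$. For any $F$ allowed in Lemma 2, that lemma gives
$$
\|\Psi(f)-Q(A_F)f_F\|\le C_{h,\rho}\,\delta\|f_F\|,
$$
where $C_{h,\rho}$ does not depend on $D$. For a large enough constant $D$, it follows that
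$$
\|f_F-A_F\Psi(f)\|\le3e^{-h\omega}\|f_F\|\le\tfrac12(1-\rho)\varphi\|f_F\|,\qquad\|\Psi(f)\|\le C\|f_F\|. \tag{9}
$$

*Outcome recursion.* Take $F=U_h\cup S$, which has size at most $Crs$ and supports $\Delta=\alpha-\hat\alpha$. For $f=\hat\gamma-H\hat\alpha$, (6) gives
$$
\|f_F-A_F\Delta\|\le C\zeta\sqrt{rs}\,(1+\|\hat\alpha\|).
$$
The new error is $\Delta^+=\Delta-\Psi(f)$. By (9) and the eigenvalue bounds on $A_F$,
$$
\|\Delta^+\|\le\varphi\|\Delta\|+C\zeta\sqrt{rs}\,(1+\|\hat\alpha\|).
$$
Since $\varphi\le1/2$ and $\zeta\sqrt{rs}\to0$, induction shows that $\|\Delta\|\le\sqrt\kappa$ throughout. Summing the recursion gives
$$
\|\hat\alpha-\alpha\|\le C(e^{-\omega'u}+\tau\log n). \tag{10}
$$

*Treatment recursion.* Define $e$ by $E-Av=f+e$, so that initially $e=0$. Use the set $F$ formed in step 2 of the recursion. By (6) and (9), the updated matrix $f^+=g_F$ satisfies
$$
\|f^+\|\le\tfrac12\varphi\|f\|+C\zeta\sqrt{|F|}\,\|f\|\le\varphi\|f\|.
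$$
The change in $e$ is
$$
e^+-e=(H-A)\Psi(f)+(g-g_F).
$$
Each row of $g$ outside $F$ has norm at most $\|g_F\|/\sqrt k$, by the choice of $F$. Hence
$$
\|e^+-e\|_\infty\le C(\zeta+k^{-1/2})\|f\|.
$$
The norms of the successive $f$ decrease geometrically. At the end, therefore,
$$
\|v\|\le C,\qquad\|f\|\le Ce^{-\omega'r},\qquad\|e\|_\infty\le C(\zeta+k^{-1/2}). \tag{11}
$$
No sparsity of $B$ has been used.

*Final step.* Given the first $r$ folds, the estimator (2) has bias
$$
(E-Av)'(\hat\alpha-\alpha)=(f+e)'(\hat\alpha-\alpha).
$$
The trace of its covariance is at most $C/n$, because $\|v\|$ and $\|\hat\alpha\|$ are bounded and $(Z,Y)$ is sub-Gaussian. The vector $\hat\alpha-\alpha$ has at most $Crs$ nonzero entries. The norm of the bias is thus at most
$$
\big(\|f\|+C\sqrt{rs}\,\|e\|_\infty\big)\|\hat\alpha-\alpha\|.
$$
The projection does not increase the Euclidean error, and failure of (6) contributes at most $Cr/p^2$ to the risk. By (10) and (11),
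$$
R_n(\mathcal P)\le C\Big\{n^{-1/2}+\big(e^{-\omega'r}+\tau\log^2n\big)\big(e^{-\omega'u}+\tau\log n\big)\Big\}.
$$
Since $b\le a$ and $\omega'<\omega$ is arbitrary, the exponent matches the lower bound. If $\min\{a+b,\eta+b,2\eta\}>1/2$, choose $\omega'$ close enough to $\omega$ that the product is $o(n^{-1/2})$. Together with (d), this proves the last assertion. ∎
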